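\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{\sc Theorem}
\newtheorem{lem}{\sc Lemma}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sign}{sign}
\newcommand{\EX}{\E_{\boldsymbol X}}
\newcommand{\varX}{\var_{\boldsymbol X}}
\newcommand{\dd}{\,\mathrm d}
\def\R{\mathbb R}
\def\cN{\mathcal N}
\def\cI{\mathcal I}
\def\cF{\mathcal F}
\def\cJ{\mathcal J}
\def\cZ{\mathcal Z}
\def\bA{\boldsymbol A}
\def\bG{\boldsymbol G}
\def\bI{\boldsymbol I}
\def\bS{\boldsymbol S}
\def\bY{\boldsymbol Y}
\def\bmm{\boldsymbol m}

\begin{document}

\begin{center}
{\large\bf SCALAR-ON-FUNCTION LOCAL POLYNOMIAL\\[4pt]
REGRESSION AT ALMOST EVERY POINT}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ferraty and Nagy bound the bias of functional local linear regression by $h^2$ plus a projection error, and its variance by $1/\{n\pi_x(h)\}$, where $\pi_x$ is the small ball probability. They need conditions on the local moments of the predictor. We replace these conditions by a growth condition on $\pi_x$, which every infinite-dimensional Gaussian process satisfies. If the Hessian is Lipschitz in Hilbert--Schmidt norm, a multiscale linear smoother has, at almost every point, the same variance, no projection error, and bias $h^3$ up to a logarithm. The result extends to every order of smoothness $s>1$. A second estimator selects its own bandwidths and removes the logarithm for the usual Gaussian designs. A lower bound shows that its rate is the best that small ball probabilities can guarantee, up to iterated logarithms. When $\pi_x(h)\asymp h^d$ with $d>2(s-1)$, this rate is $n^{-s/(2s+d)}(\log n)^{(s-1)/(2s+d)+o(1)}$, strictly slower than the Euclidean one.
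\end{abstract}

\noindent{\bf keywords}: almost everywhere rates, functional data, local linear regression, lower bound, scalar-on-function regression, small ball probability

\section{Introduction}

Consider the model $Y=m(X)+\varepsilon$, where the response is a scalar and the predictor takes values in a Hilbert space. The kernel estimator of $m(x)$ has bias $O(h)$ and variance of order $1/\{n\pi_x(h)\}$, where $\pi_x(h)$ is the probability that $X$ falls within distance $h$ of $x$ \cite{FV}. Local linear fitting aims to reduce the bias at no cost in variance. After the early studies \cite{BG,BEM}, Ferraty and Nagy \cite{FN} fitted the slope in a $J$-dimensional subspace $\mathcal S_J$. Their Theorem~1 states that the conditional bias and variance are
\begin{equation}\label{eq:FN}
O_P\big(\|\mathcal P_{\mathcal S_J^\perp}m'_x\|\,h\big)+O_P(h^2)
\qquad\mbox{and}\qquad O_P\big(\{n\pi_x(h)\}^{-1}\big).
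\end{equation}
They assume that $m$ has a Lipschitz, Hilbert--Schmidt Hessian (their (H1)), and that conditional moments of the scores of $X-x$ are differentiable and non-degenerate (their (H3)). The projection error in \eqref{eq:FN} may decrease arbitrarily slowly. Moreover, (H3) fails for all infinite-dimensional Gaussian processes; see Appendix~\ref{app:C}.

Later work on higher-order fitting also needs local information on the design. Huang and Ruppert \cite{HR} add a ridge penalty under an eigenvalue condition. Jirak, Kneip, Meister and Pahl \cite{JKMP} treat local polynomials of any degree under a condition on radial densities. Their Theorem~3.1 contains a projection error and a power of $J$ multiplying both bias and variance; it gives polynomial rates for supersmooth operators. Meister \cite{Me} obtains optimal rates under an entropy condition alone, but only for H\"older exponents at most one. Liu \cite{Liu} finds sharp integrated rates for Lipschitz operators under product laws. Lower bounds at a fixed point are due to Mas \cite{Mas}.

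This paper shows that small ball probabilities alone give higher-order rates at almost every point, and determines those rates. For an operator of smoothness $s>1$ with Hilbert--Schmidt derivatives, {\sc Theorem}~\ref{thm:lin} replaces the bias in \eqref{eq:FN} by $h^s$ times a logarithmic factor and keeps the variance. {\sc Theorem}~\ref{thm:sharp} reduces the logarithmic factor. For the usual Gaussian designs and $s=3$ it gives the error
\[
O_P(h^3)+O_P\big(\{n\pi_x(h)\}^{-1/2}\big)
\]
for all bandwidth sequences at once. {\sc Theorem}~\ref{thm:low} shows that the logarithm which remains for other designs is necessary. Our estimators differ from that of \cite{FN}, and our statements exclude a null set of points $x$. {\sc Theorem}~\ref{thm:low} also shows that this null set cannot be avoided.

The method uses a small window for the intercept and shares the slopes among larger and larger groups of curves. Several of its ingredients are known. Removing intercepts by differencing goes back to \cite{Ro}, and sums of corrections along a tree are used in \cite{GG,LGW}. Treating the target as one more design point is a standard leave-one-out device \cite{FW}. Our selection rule is a minimum distance rule in the style of \cite{Ya}; as in \cite{ACK}, it compares two candidates only where they clearly disagree. {\sc Lemma}~\ref{lem:net} follows the usual proof of the dual Sudakov inequality \cite[Section~3.3]{LT}. Random signs were used in \cite{AGK} to obtain lower bounds for a single regression function.

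Section~\ref{sec:est} defines the estimators, Section~\ref{sec:asy} contains the theorems, and Section~\ref{sec:ex} gives examples. Section~\ref{sec:imp} comments on computation. The lemmas are proved in Appendices~\ref{app:A} and~\ref{app:B}.

\section{Multiscale local polynomial estimation}\label{sec:est}

Let $H$ be a separable real Hilbert space. We observe iid copies $(X_i,Y_i)$, $1\le i\le n$, of $(X,Y)$, where $Y=m(X)+\varepsilon$ and $\E(\varepsilon|X)=0$. The law $P_X$ of $X$ is unknown. We work in a given open convex set $\cN\subset H$, scaled to have diameter at most one, and discard the observations outside it.

Fix $s>1$ and put $p=\lceil s\rceil-1$. A Hilbert--Schmidt $q$-linear form is identified with an element of the Hilbert tensor product $H^{\otimes q}$, whose norm is also written $\|\cdot\|$.
\begin{itemize}
\item[(A1)] The operator $m$ is $p$ times Fr\'echet differentiable on $\cN$. For all $u,v\in\cN$, $\|m^{(q)}_u\|\le L$ for $0\le q\le p$, and $\|m^{(p)}_u-m^{(p)}_v\|\le L\|u-v\|^{s-p}$.
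\end{itemize}
For $s\le2$ this is the ordinary H\"older condition. Hypothesis (H1) of \cite{FN} gives (A1) on a ball with $s=3$ when the Lipschitz property of the Hessian is read in Hilbert--Schmidt norm. It gives $s=2$ when that property is read in operator norm.

\bigskip

{\sc Windows and centers.} Let $(X_i)_{i\in\cI}$ be a finite family in $\cN$. It will consist of some observed curves and of the target $X_0\coloneqq x$. Let $\cI_0\subset\cI$ and $0<h\le r\le1$, and write $N(u,R)=\#\{i\in\cI:\|X_i-u\|<R\}$.

For a finite set $\cZ$ and $R>0$, define $c_R:\cZ\to\cZ$ by a Vitali-type rule. Among the unassigned points choose $z$ with the largest $N(z,2R)$, breaking ties by a fixed Borel linear order on $H$. Set $c_R(u)=z$ for every unassigned $u$ with $\|u-z\|<4R$, and repeat. The chosen points are called centers. They are at least $4R$ apart, and
\begin{equation}\label{eq:greedy}
\|u-c_R(u)\|<4R,\qquad N(c_R(u),2R)\ge N(u,2R).
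\end{equation}

Using $\cZ=\{X_i:i\in\cI\}$, define the windows and the averaging matrix $\bA$ by
\[
W_i=\{j\in\cI: c_h(X_j)=c_h(X_i)\mbox{ or }\|X_j-c_h(X_i)\|<2h\},\qquad
A_{ij}=\frac{1\{j\in W_i\}}{|W_i|}.
\]
Let $r_k=5^kr$ for $0\le k\le K$, where $K$ is the last index with $r_K\le1$. Using $\cZ=\{X_i:i\in\cI_0\}$, attach to each $i\in\cI_0$ the chain $z_{i,-1}=X_i$, $z_{ik}=c_{r_k}(z_{i,k-1})$. In $\bigoplus_{q=1}^pH^{\otimes q}$ put
\[
\Phi_{k,z}(u)=\Big(\frac{(u-z)^{\otimes q}}{q!\,r_k^{q-1}}\Big)_{q=1}^p,\qquad
\psi_{ik}=\Phi_{k,z_{ik}}(X_i)-\sum_jA_{ij}\Phi_{k,z_{ik}}(X_j).
\]
Each center $z$ of level $k$ carries a coefficient $\beta_{k,z}$. With $\bmm=(m(X_i))_{i\in\cI}$, we approximate the vector $\mu\coloneqq(\bI-\bA)\bmm$ on $\cI_0$ by
\[
g_i(\beta)=\sum_{k=0}^K\langle\beta_{k,z_{ik}},\psi_{ik}\rangle .
\]
For $p=1$ this is a slope applied to $X_i$ minus its window mean, as in local linear regression. Finally, set $\alpha_k=(k+1)^25^{2k(s-1)}$ and $C_0=8p\,20^s$.

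\bigskip

{\sc The linear estimator.} Take the target and one block of observations. Let $r=h$ and $\cI_0=\cI$. If $Y_0$ were known we would minimize
\begin{equation}\label{eq:crit}
\sum_{i\in\cI}\{Y_i-(\bA\bY)_i-g_i(\beta)\}^2+h^2\sum_k\alpha_k^{-1}\sum_zN(z,2r_k)\|\beta_{k,z}\|^2 .
\end{equation}
By the ridge regression formula, the fitted values $\bA\bY+g(\widehat\beta)$ would equal $\bS\bY$, where
\[
\bS=\bA+\bG(\bI+\bG)^{-1}(\bI-\bA),\qquad
G_{ij}=\sum_k\frac{\alpha_k1\{z_{ik}=z_{jk}\}\langle\psi_{ik},\psi_{jk}\rangle}{h^2N(z_{ik},2r_k)}.
\]
Call the block \emph{usable} if $S_{00}\le1/2$. Its estimate of $m(x)$ is then $\sum_{i\ne0}S_{0i}Y_i/(1-S_{00})$, which does not involve $Y_0$.

Given deterministic bandwidths $h_n\in(0,1]$ tending to zero, define $l=l(n)$ by $5^{-l-1}<h_n\le5^{-l}$. Let $n_l$ be the first sample size with this value of $l$. Form $\lfloor n/n_l\rfloor$ disjoint blocks of size $n_l$ and use the bandwidth $5^{-l}$ in each. The estimator $\widehat m(x)$ is the average of the estimates from the usable blocks, and is zero if there are none.

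\bigskip

{\sc The minimum distance estimator.} This estimator needs a known bound on $L$ and on the conditional variance. After rescaling $Y$, we suppose that $L\le1$ and $\E(Y^2|X)\le1$ on $\{X\in\cN\}$. For $v\in\R^{\cI_0}$ let
\[
\Delta_\tau(v)=\sum_{i\in\cI_0}(|v_i|-\tau)_+,\quad\mbox{so that}\quad
\Delta_{\tau+\tau'}(v+v')\le\Delta_\tau(v)+\Delta_{\tau'}(v').
\]
A \emph{pair} is $(h,r)=(5^{-l},5^{a-l})$ with integers $l\ge3$ and $0\le a\le l$. For each pair put
\[
t=hr^{s-1},\quad \kappa=(C_0+5)t,\quad \delta=\frac1{l(\log l)^2(a+1)^2},\quad
\Lambda_k=\frac{(k+1)^2\alpha_k\log(4/\delta)}{\delta t^2},
\]
and proceed as follows.
\begin{enumerate}[label=(\alph*)]
\item Let $N_j(u,R)=\#\{1\le i\le2^j:X_i\in\cN,\ \|X_i-u\|<R\}$. Let $j^*(u)$ be the least $j\ge0$ such that $N_j(u,h)\ge t^{-2}$ and $N_j(u,r_k)\ge\Lambda_k$ for all $k\le K$.
\item With $j=j^*(x)$, let $\cI$ consist of the indices $i\in\{0\}\cup(2^j,2^{j+1}]$ such that $X_i\in\cN$. Let $\cI_0=\{i\in\cI:j^*(X_i)=j\}$.
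\item Let $\cF$ be a smallest subset of $(t\mathbb Z)^{\cI_0}$ with the following property: if $\|\beta_{k,z}\|\le C_0r_k^{s-1}$ for all $k,z$, then $\Delta_{2t}(g(\beta)-g)\le\delta t|\cI_0|$ for some $g\in\cF$.
\item Draw independent fair coins $\zeta_i\in\{0,1\}$ for $i\neq0$. Put $\widetilde Y_i=2\zeta_iY_i1\{|Y_i|\le1/t\}$ and $\widetilde Y_0=0$. Let $y$ be the restriction of $(\bI-\bA)\widetilde{\bY}$ to $\cI_0$.
\item Each $g,g'\in\cF$ define a test vector $\phi_i=\sign(g_i-g_i')1\{|g_i-g_i'|>2\kappa\}$. Let $\widehat\Delta(v)$ be the maximum of $\langle\phi,v\rangle-\kappa\|\phi\|_1$ over the test vectors. Let $\widehat g$ minimize $\widehat\Delta(y-g)$ over $\cF$, and return $\widehat g_0+\sum_{i\ne0}A_{0i}Y_i$.
\end{enumerate}
Ties in (c) and (e) are broken by a fixed enumeration after a random shuffle of the indices. A pair is \emph{available} if $2^{j^*(x)+1}\le n$. This forces $t^{-2}\le n$, so only finitely many pairs are available. The estimator $\widetilde m(x)$ is the value returned by the available pair with the smallest $t$ (and, among these, the smallest $l$). It is zero if no pair is available.

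\section{Asymptotic study}\label{sec:asy}

Put $\pi_x(h)=P(X\in\cN,\|X-x\|<h)$. For $x\in\cN$ and small $h$ this is the usual small ball probability. Two further assumptions are used.
\begin{itemize}
\item[(A2)] $\var(Y|X)\le\sigma^2$ on $\{X\in\cN\}$.
\item[(A3)] There are $d>2(s-1)$ and $c_x>0$, both allowed to depend on $x$, such that $\pi_x(r)\ge c_x(r/h)^d\pi_x(h)>0$ for $0<h\le r\le1$.
\end{itemize}
By iteration, (A3) holds at a point of the support if $\limsup_{h\to0}\pi_x(h/2)/\pi_x(h)<4^{1-s}$. In the notation of \cite{FN} this reads $\tau_x(1/2)<4^{1-s}$. The condition asks that the design be of sufficiently high dimension near $x$. For a design of lower positive dimension, the results apply with a smaller $s$.

We write $\EX$ and $\varX$ for conditional moments given the predictors. The letter $C$ denotes constants depending only on $s$, and $C_x$ may also depend on $x$ and $P_X$. Let
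\[
\ell_0(h)=1+\log(1/h),\qquad \ell(h)=\ell_0(h)\{1+\log\ell_0(h)\}^5 .
\]

\begin{thm}\label{thm:lin}
Assume (A1) and (A2), and fix a sequence $h=h_n\to0$. For $P_X$-almost every $x\in\cN$ at which (A3) holds and $n\pi_x(h)\to\infty$,
\begin{enumerate}[label=(\roman*)]
\item $\EX\{\widehat m(x)\}=m(x)+o_P\big(h^s\ell(h)^{1/2}\big)$,
\item $\varX\{\widehat m(x)\}=O_P\big(\{n\pi_x(h)\}^{-1}\big)$.
\end{enumerate}
\end{thm}

For $s=3$ the bias is smaller than in \eqref{eq:FN} by almost a full power of $h$, even when the projection error vanishes. No basis, truncation level or eigenvalue appears.

\begin{proof}[Proof of {\sc Theorem}~\ref{thm:lin}]
We use two lemmas. The first is deterministic and serves both estimators.

\begin{lem}\label{lem:exp}
\begin{enumerate}[label=(\roman*)]
\item $|W_i|\ge N(X_i,h)$, the column sums of $\bA$ are at most $2$, and $\|\bI-\bA\|_{op}^2\le6$.
\item For $i\in\cI_0$, $N(z_{ik},2r_k)\ge N(X_i,r_k)$ and $\|\psi_{ik}\|\le C_0h$.
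\item Under (A1) there is $\beta^*$ such that $\|\beta^*_{k,z}\|\le C_0Lr_k^{s-1}$ for all $k,z$, and $|\mu_i-g_i(\beta^*)|\le C_0Lhr^{s-1}$ for all $i\in\cI_0$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:block}
Assume (A1) and (A2). For one block of size $\nu$ and bandwidth $h\le1$, let $b(x)$ and $v(x)$ be the conditional bias and variance of its estimate, both set to zero if the block is not usable. Put $V_x=\nu^{-1}\sum_{k\le K}\alpha_k/\pi_x(5^kh)$. Then, for every design,
\[
\int_\cN\E b(x)^2\dd P_X(x)\le CL^2h^{2s}.
\]
Moreover, $\E v(x)\le C\sigma^2V_x$ and $P(\mbox{the block is not usable})\le CV_x$ for every $x\in\cN$.
\end{lem}

Let $e_l(x)=\E b(x)^2$ for block size $n_l$ and bandwidth $5^{-l}$. Since $\sum_l1/\ell(5^{-l})<\infty$, {\sc Lemma}~\ref{lem:block} shows that $\sum_l5^{2sl}e_l(x)/\ell(5^{-l})$ has a finite integral. Hence $e_l(x)=o\{5^{-2sl}\ell(5^{-l})\}$ for almost every $x$.

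Fix such an $x$ satisfying the assumptions. By (A3), $V_x\le C_x/\{n_l\pi_x(5^{-l})\}$. This tends to zero, because $5^{-l}\ge h_{n_l}$ and $n_l\to\infty$. By Markov's inequality, at least half of the $B=\lfloor n/n_l\rfloor$ blocks are usable with probability tending to one. On that event, the absolute conditional bias of $\widehat m(x)$ is at most $2/B$ times the sum of the $|b(x)|$ over the blocks. Its conditional variance is at most $4/B^2$ times the sum of the $v(x)$. These two bounds have expectations at most $2e_l(x)^{1/2}$ and $C_x\sigma^2/\{Bn_l\pi_x(5^{-l})\}$. Since $Bn_l\ge n/2$ and $h_n\le5^{-l}<5h_n$, both claims follow.
\end{proof}

The second estimator pays the logarithm only in the estimation of the slopes, for which it can use a larger radius. Define
\begin{equation}\label{eq:rate}
\rho_n(x)=\inf_{0<h\le r\le1}\left[hr^{s-1}+\Big\{\frac1{n\pi_x(h)}\Big\}^{1/2}+\Big\{\frac{\ell(h)}{n\pi_x(r)}\Big\}^{1/2}\right],
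\end{equation}
and let $\rho_n^0(x)$ be the same quantity with $\ell_0$ in place of $\ell$.

\begin{thm}\label{thm:sharp}
Assume (A1) and (A2). For $P_X$-almost every $x\in\cN$ at which (A3) holds,
\[
\widetilde m(x)-m(x)=O_P\{\rho_n(x)\}.
\]
If moreover $\ell(h)\pi_x(h)=O\{\pi_x(Mh)\}$ as $h\to0$, for some $M>1$, then for every sequence $h=h_n\to0$,
\begin{equation}\label{eq:nolog}
\widetilde m(x)-m(x)=O_P(h^s)+O_P\big(\{n\pi_x(h)\}^{-1/2}\big).
\end{equation}
\end{thm}

The estimator uses no knowledge of $P_X$. The null set does not depend on the sequence in \eqref{eq:nolog}, so that sequence may be optimized separately at each $x$.

\begin{proof}[Proof of {\sc Theorem}~\ref{thm:sharp}]
Regard the sample as the beginning of an infinite sequence, and draw the coins and shuffles of each pair once. For $x\in\cN$ in the support, $j^*(x)$ is almost surely finite. The main step is the following bound.

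\begin{lem}\label{lem:pair}
For every pair,
\begin{enumerate}[label=(\roman*)]
\item $\int_\cN P(|\widehat g_0-\mu_0|>4\kappa)\dd P_X(x)\le C\delta$,
\item $P(|W_0|<t^{-2}/4)\le12t^2$ for every $x\in\cN$ in the support.
\end{enumerate}
\end{lem}

Both $\delta$ and $t^2$ are summable over the pairs. By Tonelli's theorem and the Borel--Cantelli lemma, for almost every $x$, almost surely, these two events occur for only finitely many pairs. Fix such an $x$.

Let $\widehat t_n$ be the value of $t$ for the selected pair. Every pair is eventually available, so $\widehat t_n\to0$ almost surely. Thus the selected pair eventually satisfies $|\widehat g_0-\mu_0|\le4\kappa$ and $|W_0|^{-1}\le4\widehat t_n^{\,2}$. Now
\[
\widetilde m(x)-m(x)=(\widehat g_0-\mu_0)-\frac{m(x)}{|W_0|}+\sum_{i\ne0}A_{0i}\varepsilon_i .
\]
The selected pair and its window depend only on the predictors. The last sum is therefore conditionally centered, with conditional variance at most $|W_0|^{-1}$. It follows that $\{\widetilde m(x)-m(x)\}/\widehat t_n=O_P(1)$.

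It remains to show that $\widehat t_n=O_P(\rho)$, where $\rho=\rho_n(x)\to0$. Choose $(h,r)$ for which the bracket in \eqref{eq:rate} is at most $2\rho$. Then
\begin{equation}\label{eq:counts}
n\pi_x(h)\ge(2\rho)^{-2},\qquad n\pi_x(r)\ge\ell(h)(2\rho)^{-2},
\end{equation}
and these inequalities persist when $h$ and $r$ increase. Round both up to powers of $5$, so that $t\le2\cdot5^s\rho$. Fix a constant $B\ge2\cdot5^s$, and replace $(h,r)$ by $(5h,\max\{r,5h\})$ until $t>B\rho$. For large $n$ this gives a pair with $B\rho<t\le5^sB\rho$.

For every pair,
\[
\delta^{-1}\log(4/\delta)\le Cl(\log l)^3(a+1)^2\le C\max\{\ell(h),(r/h)^{2(s-1)}\},
\]
as one sees by treating separately the cases $5^{a(s-1)}\le l$ and $5^{a(s-1)}>l$. Hence (A3) and \eqref{eq:counts} give
\[
n\pi_x(h)\ge B^2t^{-2}/4,\qquad
n\pi_x(r_k)\ge c_x5^{kd}n\pi_x(r)\ge B^2\Lambda_k/C_x\quad(k\le K).
\]
Here we used $(k+1)^2\alpha_k\le C_x5^{kd}$. Choose $j$ with $n/4<2^j\le n/2$. If $B$ is large enough, each binomial count in step (a) has mean at least twice its threshold. By Chebyshev's inequality, the pair is unavailable with probability at most $2t^2+\sum_k2/\Lambda_k\le Ct^2\to0$. Thus $P(\widehat t_n\le5^sB\rho)\to1$.

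Finally, \eqref{eq:nolog} follows by taking $r=Mh$ in \eqref{eq:rate}.
\end{proof}

We now ask whether the third term of \eqref{eq:rate}, or the exceptional set, can be removed. In the next theorem the small ball probabilities are prescribed, the design is known, and the operator does not change with $n$. Estimators may be randomized, and are jointly measurable in $x$ and the data.

\begin{thm}\label{thm:low}
Let $\dim H=\infty$, let $\cN$ be the open ball of radius $1/2$ about $0$, and let $\varepsilon\sim N(0,\sigma^2)$ be independent of $X$. Fix $L,\sigma>0$, $0<\theta\le1/6$ and integers $b_j\ge2$. Put $D_0=1$ and $D_j=b_1\cdots b_j$. There are $c>0$ and a law $P_X$ on $\cN$, with
\[
\pi_x(\theta^j)=1/D_j\quad\mbox{for all $j\ge0$ and all $x$ in its support},
\]
such that the following holds for every sequence of estimators $\bar m_n$.
\begin{enumerate}[label=(\roman*)]
\item There is an operator $m$ satisfying (A1) such that, for all $x$ in a set of $P_X$-measure at least $1/2$,
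\[
\limsup_{n\to\infty}P\{|\bar m_n(x)-m(x)|\ge c\rho_n^0(x)\}\ge1/4 .
\]
\item For each $x$ in the support there is a linear $m$ satisfying (A1) such that, with $\nu_l=\lceil l^2\theta^{-2l}D_l\rceil$,
\[
\limsup_{l\to\infty}P\{|\bar m_{\nu_l}(x)-m(x)|\ge c\,\theta^l/l\}\ge1/4 .
\]
\end{enumerate}
\end{thm}

By (i), no estimator has error $o_P(\rho_n^0)$ almost everywhere for all $m$. The only gap with {\sc Theorem}~\ref{thm:sharp} is the iterated logarithm in $\ell/\ell_0$. This is optimality among designs with given small ball probabilities; a particular design may allow faster rates. By (ii), at a point prescribed in advance, even linearity of $m$ improves the local constant rate by at most a logarithm.

\begin{proof}[Proof of {\sc Theorem}~\ref{thm:low}]
\emph{The design.} Let $\omega=(\omega_1,\omega_2,\ldots)$ have independent letters, with $\omega_j$ uniform on $\{1,\ldots,b_j\}$. Write $\omega|j$ for its first $j$ letters. Take orthonormal vectors $e_w$ indexed by the nonempty finite words, and let $P_X$ be the law of
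\[
x_\omega=\sum_{j\ge1}\theta^je_{\omega|j}.
\]
For a word $w$ of length $j$, let $x_w$ be the corresponding sum of $j$ terms. We have $\|x_\omega-x_{\omega|j}\|\le\theta^j/5$ and $\|x_\omega\|\le1/5$. Two points of the support are at distance less than $\theta^j$ exactly when their first $j$ letters agree. So $\pi_x(\theta^j)=1/D_j$.

\emph{The perturbations.} For $l\ge1$, let $j(l)$ be the least $j$ with $D_l\le lD_j$. Then $j(l)\ge1$ and $l-\log_2l\le j(l)\le l$. Let $\cJ$ be the range of $j(\cdot)$, and let $l_j$ be the least preimage of $j\in\cJ$. Thus
\begin{equation}\label{eq:lj}
D_{l_j}/D_j\le l_j<D_{l_j}/D_{j-1}.
\end{equation}
The gaps of $\cJ$ are $O(\log j)$ and $l_j\sim j$, so $\sum_{j\in\cJ}1/l_j=\infty$.

Extend each word $w$ of length $j\in\cJ$ to a word $v(w)$ of length $l_j$ by appending $2,1,1,\ldots,1$. If $l_j=j$, put $v(w)=w$. Define the seminorm $|u|_*=(\sum_v\langle u,e_v\rangle^{2p+2})^{1/(2p+2)}$. Let $\chi(u)$ be a fixed smooth function of $|u|_*^{2p+2}$ that equals one for $|u|_*\le1/4$ and zero for $|u|_*\ge1/3$. For signs $\xi=(\xi_w)$ put
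\[
f_w(u)=\theta^{j(s-1)}\chi\{\theta^{-j}(u-x_w)\}\langle u,e_{v(w)}\rangle,\qquad
m_\xi=\eta\sum_w\xi_wf_w .
\]

\begin{lem}\label{lem:smooth}
If $0<\eta\le L/C$, then $m_\xi$ satisfies (A1) for all signs $\xi$.
\end{lem}

Take also $\eta\le\min(\sigma/3,L/2)$. On the support, $f_w(x_\omega)=t_j1\{\omega|l_j=v(w)\}$, where $t_j=\theta^{l_j}\theta^{j(s-1)}$.

Let $E_j$ be the event $\omega|l_j=v(\omega|j)$. By \eqref{eq:lj}, $P(E_j)\ge1/l_j$. Two such events are independent if they constrain disjoint sets of letters. Otherwise they are disjoint, since one requires a $1$ where the other requires a $2$. The partial sums of $\sum_j1_{E_j}$ thus have variance at most their mean, which diverges. By Chebyshev's inequality, almost every $\omega$ lies in infinitely many $E_j$.

\emph{Testing.} Fix such an $\omega$ and put $x=x_\omega$. Let $\omega\in E_j$ and $n_j=\lceil D_{l_j}/t_j^2\rceil$. Reversing the sign $\xi_{\omega|j}$ changes $m_\xi$ by $2\eta t_j$ on a set of mass $1/D_{l_j}$ that contains $x$, and nowhere else on the support. The Kullback--Leibler divergence between the two laws of a sample of size $n_j$ is at most $4\eta^2/\sigma^2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. So for at least one of the two signs,
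\begin{equation}\label{eq:bad}
P_\xi\{|\bar m_{n_j}(x)-m_\xi(x)|\ge\eta t_j\}\ge1/4 .
\end{equation}
Now let the signs be independent and fair. Then \eqref{eq:bad} holds with probability at least $1/2$ for each of infinitely many $j$. By Fatou's lemma, it holds for infinitely many $j$ with probability at least $1/2$. By Fubini's theorem, there is a single $\xi$ for which this happens on a set of $x$ of measure at least $1/2$. Taking $h=\theta^{l_j}$ and $r=\theta^{j-1}$, and using \eqref{eq:lj}, we see that $\rho^0_{n_j}(x)/t_j$ is bounded by a constant depending on $s$ and $\theta$. This proves (i).

For (ii), fix $x=x_\omega$ and use $m_\xi(u)=\eta\sum_l\xi_ll^{-1}\langle u,e_{\omega|l}\rangle$, whose gradient has norm at most $2\eta$. Reversing $\xi_l$ changes it by $2\eta\theta^l/l$ on a set of mass $1/D_l$ that contains $x$, and nowhere else on the support. The same testing argument applies with sample size $\nu_l$.
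\end{proof}

\section{Examples of functional designs}\label{sec:ex}

{\sc Case 1: Gaussian processes.} Let $X$ be Gaussian with infinitely many positive covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $x\in\cN$ be in its support. Write $X-x=U+V$, where $U$ is the projection on the first $d$ eigenvectors. Then $U$ and $V$ are independent. For $r\le\min(1,\lambda_d)$, the density of $U$ varies on the ball of radius $r$ about $0$ by a factor at most $C_x=\exp(2\|x-\E X\|+1)$, which does not depend on $d$. Condition on $V$ and use $(r^2/M^2-\|V\|^2)_+^{d/2}\le M^{-d}(r^2-\|V\|^2)_+^{d/2}$. If the ball of radius $r$ about $x$ lies in $\cN$, we obtain
\begin{equation}\label{eq:gauss}
\pi_x(r/M)\le C_xM^{-d}\pi_x(r)\qquad(M>1).
\end{equation}
Hence $\pi_x(r/2)/\pi_x(r)\to0$, and (A3) holds for every $s$.

Suppose also that $\lambda_d\ge\exp(-e^{Bd})$ for some $B>0$ and all $d$. This covers polynomial and exponential decay. Taking $d=\lfloor B^{-1}\log\log(1/r)\rfloor$ and $M=e^{2B}$ in \eqref{eq:gauss} gives $\pi_x(r/M)/\pi_x(r)=O\{\ell_0(r)^{-2}\}$. So \eqref{eq:nolog} holds at almost every $x\in\cN$.

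\bigskip

{\sc Case 2: Exponential small ball probabilities.} Let $\log\{1/\pi_x(h)\}\asymp h^{-\gamma}$ as $h\to0$. For large $M$ the ratio $\pi_x(Mh)/\pi_x(h)$ grows faster than every power of $1/h$. Thus (A3) holds for every $s$. Moreover
\[
\rho_n(x)\asymp\rho_n^0(x)\asymp(\log n)^{-s/\gamma},
\]
since $n\pi_x(h)\ge\sqrt n$ when $h$ is a large multiple of $(\log n)^{-1/\gamma}$, and $n\pi_x(h)\le1$ when it is a small multiple. {\sc Theorem}~\ref{thm:low} with $b_j=\lceil\exp(\theta^{-j\gamma})\rceil$ shows that this order is exact. It is the analog, for all $s>1$, of the rate found in \cite{Me} for $s\le1$.

\bigskip

{\sc Case 3: Fractal small ball probabilities.} Let $\pi_x(h)\asymp h^d$ with $d>2(s-1)$. The last two terms in \eqref{eq:rate} are $O(t)$ exactly when $h^d\gtrsim1/(nt^2)$ and $r^d\gtrsim\ell(h)/(nt^2)$. Imposing also $hr^{s-1}\lesssim t$ gives
\[
\rho_n^0(x)\asymp n^{-\frac s{2s+d}}(\log n)^{\frac{s-1}{2s+d}},\qquad
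\rho_n(x)\asymp\rho_n^0(x)\,(\log\log n)^{\frac{5(s-1)}{2s+d}}.
\]
{\sc Theorem}~\ref{thm:low} applies with constant $b_j=b\ge6^d$ and $\theta=b^{-1/d}$. Both the power of $n$ and the power of $\log n$ are therefore optimal. In particular, no estimator satisfies \eqref{eq:nolog} almost everywhere under (A1)--(A3) alone.

\section{Implementation}\label{sec:imp}

The linear estimator needs only inner products of curves, because
\[
\langle\Phi_{k,z}(u),\Phi_{k,z}(v)\rangle=\sum_{q=1}^p(q!)^{-2}r_k^{2-2q}\langle u-z,v-z\rangle^q .
\]
Each block requires one linear system of dimension $|\cI|$. The estimator depends on $s$ but not on $L$ or $\sigma$. The minimum distance estimator needs bounds on both constants and searches a very large set. Its purpose is to identify the optimal rate. No numerical study is reported here.

\appendix

\section{Details of proofs}\label{app:A}

\begin{proof}[Proof of {\sc Lemma}~\ref{lem:exp}]
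(i) By \eqref{eq:greedy}, $|W_i|\ge N(c_h(X_i),2h)\ge N(X_i,h)$. The open balls of radius $2h$ about the centers are disjoint, so each index lies in the windows of at most two centers. The indices assigned to one center all belong to its window. Together they contribute at most one to any column sum. So the column sums are at most two. The row sums equal one, so Schur's test gives $\|\bA\|_{op}\le\sqrt2$, and $(1+\sqrt2)^2\le6$.

(ii) By \eqref{eq:greedy}, $\|X_i-z_{i,k-1}\|\le4\sum_{j<k}r_j<r_k$. Hence
\[
N(z_{ik},2r_k)\ge N(z_{i,k-1},2r_k)\ge N(X_i,r_k).
\]
If $j\in W_i$, then $\|X_j-X_i\|<8h$, and both points lie within $13r_k$ of $z_{ik}$. The map $u\mapsto u^{\otimes q}$ is $qR^{q-1}$-Lipschitz on the ball of radius $R$. So the $q$th component of $\psi_{ik}$ has norm at most $8\cdot13^{q-1}h$.

(iii) Let $T_z$ be the Taylor polynomial of $m$ of degree $p$ at $z$. Pairing with finite sums of elementary tensors and applying Taylor's formula along a segment gives
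\begin{equation}\label{eq:taylor}
\|(m-T_z)^{(q)}_u\|\le L\|u-z\|^{s-q}\qquad(1\le q\le p;\ u,z\in\cN).
\end{equation}
For a center $z$ of level $k<K$, let $z^+=c_{r_{k+1}}(z)$, so that $\|z-z^+\|<20r_k$. For $k=K$ interpret $T_{z^+}$ as zero. Put
\[
\beta^*_{k,z}=\big(r_k^{q-1}(m-T_{z^+})^{(q)}_z\big)_{q=1}^p .
\]
The bound on its norm follows from \eqref{eq:taylor} if $k<K$, and from (A1) and $1/5<r_K\le1$ if $k=K$. The polynomial $\langle\beta^*_{k,z},\Phi_{k,z}(\cdot)\rangle$ differs from $T_z-T_{z^+}$ by a constant. Constants cancel in $\psi_{ik}$, and the sum over $k$ telescopes. With $z=z_{i0}$ we get
\[
\mu_i-g_i(\beta^*)=\sum_jA_{ij}\{(m-T_z)(X_i)-(m-T_z)(X_j)\}.
\]
By \eqref{eq:taylor} with $q=1$, each difference with $j\in W_i$ is at most $8hL(13r)^{s-1}$ in absolute value.
\end{proof}

\begin{proof}[Proof of {\sc Lemma}~\ref{lem:block}]
The vector $(\bI-\bS)\bmm$ is the residual of \eqref{eq:crit} when $\bY=\bmm$. Its squared norm is at most the value of that criterion at $\beta^*$. The centers of level $k$ are at least $4r_k$ apart, so $\sum_zN(z,2r_k)\le|\cI|$. {\sc Lemma}~\ref{lem:exp} now gives
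\[
\|(\bI-\bS)\bmm\|^2\le|\cI|C_0^2L^2h^{2s}\Big\{1+\sum_k(k+1)^{-2}\Big\}\le C(\nu+1)L^2h^{2s}.
\]
On a usable block, $b(x)=-\{(\bI-\bS)\bmm\}_0/(1-S_{00})$. Let $X_0$ be an independent draw from $P_X$, included in $\cI$ only if it falls in $\cN$. The construction of $\bS$ commutes with permutations of the $\nu+1$ iid points. Therefore
\[
\int_\cN\E b(x)^2\dd P_X(x)\le\frac4{\nu+1}\E\|(\bI-\bS)\bmm\|^2\le CL^2h^{2s}.
\]

Now fix $x$. As $\bG$ is positive semi-definite, so is $\bG-\bG^2(\bI+\bG)^{-2}$. By {\sc Lemma}~\ref{lem:exp},
\[
\sum_iS_{0i}^2\le\frac2{|W_0|}+12G_{00}\le C\sum_k\frac{\alpha_k}{N(x,r_k)}.
\]
The count $N(x,r_k)$ is one plus a binomial variable, so $\E\{1/N(x,r_k)\}\le1/\{\nu\pi_x(r_k)\}$. Thus $\E\sum_iS_{0i}^2\le CV_x$. Finally, $v(x)\le4\sigma^2\sum_iS_{0i}^2$ and $1\{S_{00}>1/2\}\le4\sum_iS_{0i}^2$.
\end{proof}

\begin{proof}[Proof of {\sc Lemma}~\ref{lem:pair}]
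(i) For each $j\ge0$ consider the following \emph{symmetric experiment}. Let $(X_0,Y_0)$ be an independent copy of $(X,Y)$. Run steps (b)--(e) with this value of $j$, but define $\widetilde Y_0$ like the other responses, with its own fair coin $\zeta_0$. Write $\cI_0^j$ for the set $\cI_0$, and $M_k^j$ for the number of distinct points $z_{ik}$ with $i\in\cI_0^j$. Call an index $i$ \emph{wrong} if $i\in\cI_0^j$ and $|\widehat g_i-\mu_i|>4\kappa$.

The set $\{u:j^*(u)=j\}$ depends only on $X_1,\ldots,X_{2^j}$. Given these, the experiment is symmetric in $2^j+1$ iid observations. By {\sc Lemmas}~\ref{lem:net} and~\ref{lem:select},
\[
P(0\mbox{ is wrong})\le2^{-j}\E\Big\{3\delta|\cI_0^j|+Ct^{-2}\log(4/\delta)\sum_k\alpha_kM_k^j\Big\}.
\]
Conditioning on $\zeta_0=0$ at most doubles this probability. On the event $0\in\cI_0^j$, the conditioned experiment is the actual procedure at $x=X_0$. The integral in (i) is therefore at most twice the sum of these bounds over $j$.

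The events $\{j^*(X_0)=j\}$ are disjoint, so $\sum_j2^{-j}\E|\cI_0^j|\le2$. By {\sc Lemma}~\ref{lem:count}, the integral is at most
\[
12\delta+Ct^{-2}\log(4/\delta)\sum_k\alpha_k/\Lambda_k\le C\delta .
\]

(ii) By \eqref{eq:early} below, $2^{j^*(x)}\pi_x(h)<t^{-2}/2$ has probability at most $4t^2$. Given $j^*(x)=j$, the number of indices $i\in\cI\setminus\{0\}$ with $\|X_i-x\|<h$ is binomial with mean $2^j\pi_x(h)$. It is at most $|W_0|$. If its mean is at least $t^{-2}/2$, Chebyshev's inequality shows that it is below $t^{-2}/4$ with probability at most $8t^2$.
\end{proof}

\begin{proof}[Proof of {\sc Lemma}~\ref{lem:smooth}]
For $1\le q\le p+1$, the $q$th derivative of the continuous polynomial $|u|_*^{2p+2}$ is a constant multiple of $\sum_v\langle u,e_v\rangle^{2p+2-q}e_v^{\otimes q}$. Since $2(2p+2-q)\ge2p+2$, its Hilbert--Schmidt norm is at most $C$ when $|u|_*\le1$. By the chain rule, the derivatives of $\chi$ up to order $p+1$ are bounded in Hilbert--Schmidt norm.

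For any word $w$ of length $j$, let
\[
B_w=\{u:|u-x_w|_*\le\theta^j/3\},\qquad B_w'=\{u:|u-x_w|_*<\theta^j/4\}.
\]
If $j\in\cJ$, then $f_w$ vanishes outside $B_w$ and is linear on $B_w'$. On $B_w$ we have $|\langle u,e_{v(w)}\rangle|\le4\theta^j/3$. Leibniz's rule gives
\[
\|(f_w)_u^{(q)}\|\le C\theta^{j(s-q)}\qquad(0\le q\le p+1).
\]
For distinct words $w,\tilde w$ of length $j$, the coordinate $\langle u,e_w\rangle$ is at least $2\theta^j/3$ on $B_w$ and at most $\theta^j/3$ on $B_{\tilde w}$. So these sets are disjoint. Since $s>p$, the series $\sum_w\xi_wf_w$ and its first $p$ derivatives converge uniformly and are bounded by $C$.

If $w'$ extends $w$ by one letter, then $B_{w'}\subset B_w'$, because $4\theta/3<1/4$. Hence the sets $B_w\setminus B_w'$ are pairwise disjoint over all words. At any point, at most one $f_w$ therefore has a nonzero derivative of order $p+1\ge2$.

Let $R=\|u-v\|$. The sum over the levels with $\theta^j\ge R$ has $(p+1)$th derivative bounded by $CR^{s-p-1}$. Its $p$th derivative thus changes by at most $CR^{s-p}$ between $u$ and $v$. The other levels contribute at most $C\sum_{\theta^j<R}\theta^{j(s-p)}\le CR^{s-p}$.
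\end{proof}

\section{Technical results}\label{app:B}

The lemmas of this appendix concern one pair and the symmetric experiment defined in the proof of {\sc Lemma}~\ref{lem:pair}. In the first two, we condition on all predictors and on the shuffle, assume $\cI_0\ne\emptyset$, and omit the superscript $j$.

\begin{lem}\label{lem:net}
$\log|\cF|\le C\log(4/\delta)\sum_k\alpha_kM_k$.
\end{lem}

\begin{proof}
Consider the direct sum with one component for each center $(k,z)$ used by the chains. Let $\Psi_i$ have component $\psi_{ik}/(k+1)$ at $(k,z_{ik})$ for each $k$, and zero elsewhere. Let $\vartheta$ have components $(k+1)\beta_{k,z}$. Then $g_i(\beta)=\langle\vartheta,\Psi_i\rangle$. For the coefficients allowed in step (c),
\[
\|\Psi_i\|\le R\coloneqq2C_0h,\qquad
\|\vartheta\|^2\le B^2\coloneqq C_0^2r^{2s-2}\sum_k\alpha_kM_k .
\]
We may project on the finite-dimensional span of the $\Psi_i$. On that span let $\Gamma$ be the centered isotropic Gaussian law with coordinate variance $\tau^2=t^2/\{8R^2\log(4/\delta)\}$, and let
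\[
U=\Big\{\vartheta:\sum_{i\in\cI_0}(|\langle\vartheta,\Psi_i\rangle|-t/2)_+\le\delta t|\cI_0|/2\Big\}.
\]
A standard normal $Z$ satisfies $\E(|Z|-u)_+\le e^{-u^2/2}$ for $u\ge0$. So each summand has $\Gamma$-mean at most $R\tau\delta/4\le t\delta/4$, and $\Gamma(U)\ge1/2$. Since $U$ is symmetric,
\[
\Gamma(\vartheta+U)=e^{-\|\vartheta\|^2/(2\tau^2)}\int_U\cosh(\langle\vartheta,u\rangle/\tau^2)\dd\Gamma(u)\ge\tfrac12e^{-B^2/(2\tau^2)}
\]
for $\|\vartheta\|\le B$. A maximal family of points of this ball with disjoint translates $\vartheta'+U$ thus has at most $2e^{B^2/(2\tau^2)}$ members. By maximality, every $\vartheta$ in the ball satisfies $\vartheta-\vartheta'\in U-U$ for some member $\vartheta'$. Then the vector $(\langle\vartheta-\vartheta',\Psi_i\rangle)_i$ has $\Delta_t$ at most $\delta t|\cI_0|$. Rounding the vectors $(\langle\vartheta',\Psi_i\rangle)_i$ to $t\mathbb Z$ gives a set with the property in (c). Finally, $B^2/(2\tau^2)=16C_0^4\log(4/\delta)\sum_k\alpha_kM_k\ge1$.
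\end{proof}

\begin{lem}\label{lem:select}
The expected number of wrong indices is at most $3\delta|\cI_0|+48t^{-2}\log|\cF|$.
\end{lem}

\begin{proof}
By {\sc Lemma}~\ref{lem:exp}(iii) and step (c), some $g^*\in\cF$ satisfies
\begin{equation}\label{eq:gstar}
\Delta_{(C_0+2)t}(\mu-g^*)\le\delta t|\cI_0| .
\end{equation}
Since $\E(Y^2|X)\le1$, we have $|\E\widetilde Y_i-m(X_i)|\le t$, and so $|\E y_i-\mu_i|\le2t$. Every test vector satisfies $\langle\phi,v\rangle-\tau\|\phi\|_1\le\Delta_\tau(v)$. Using $\tau=(C_0+4)t$ and $v=\E y-g^*$, we get
\[
\widehat\Delta(y-g^*)\le\delta t|\cI_0|+Z,\qquad
Z\coloneqq\max_\phi\{\langle\phi,y-\E y\rangle-t\|\phi\|_1\}.
\]
The variables $\xi_i=\widetilde Y_i-\E\widetilde Y_i$ are independent, with $|\xi_i|\le3/t$ and $\E\xi_i^2\le2$. Extend $\phi$ by zero to $\cI$, and put $\gamma=(\bI-\bA)^{\mathsf T}\phi$. Then $\langle\phi,y-\E y\rangle=\sum_i\gamma_i\xi_i$. By {\sc Lemma}~\ref{lem:exp}(i), $|\gamma_i|\le3$ and $\sum_i\gamma_i^2\le6\|\phi\|_1$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives
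\[
\E\exp\Big(\frac t{12}\sum_i\gamma_i\xi_i\Big)\le\exp\Big(\frac{t^2}{12}\|\phi\|_1\Big).
\]
There are at most $|\cF|^2$ test vectors. Hence $\E e^{tZ/12}\le|\cF|^2$, and $\E Z\le24t^{-1}\log|\cF|$ by Jensen's inequality.

The family of test vectors is symmetric. Using the one defined by $\widehat g$ and $g^*$,
\[
\Delta_{2\kappa}(\widehat g-g^*)=\langle\phi,\widehat g-g^*\rangle-2\kappa\|\phi\|_1
\le\widehat\Delta(y-\widehat g)+\widehat\Delta(y-g^*)\le2\widehat\Delta(y-g^*).
\]
With \eqref{eq:gstar}, this gives $\E\Delta_{3\kappa}(\widehat g-\mu)\le3\delta t|\cI_0|+48t^{-1}\log|\cF|$. Each wrong index contributes at least $\kappa\ge t$ to $\Delta_{3\kappa}(\widehat g-\mu)$.
\end{proof}

The last lemma controls all sample sizes at once. It is the reason why \eqref{eq:rate} involves $\log(1/h)$ and not $\log n$.

\begin{lem}\label{lem:count}
For every $k\le K$, $\sum_{j\ge0}2^{-j}\E M_k^j\le12/\Lambda_k$.
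\end{lem}

\begin{proof}
For any $u\in\cN$ and $R,\Lambda>0$, Chebyshev's inequality gives
\begin{equation}\label{eq:early}
\sum_{j:\,2^j\pi_u(R)<\Lambda/2}P\{N_j(u,R)\ge\Lambda\}
\le\sum_{j:\,2^j\pi_u(R)<\Lambda/2}\frac{4\cdot2^j\pi_u(R)}{\Lambda^2}\le\frac4\Lambda .
\end{equation}
Take $R=r_k$ and $\Lambda=\Lambda_k$. The points counted by $M_k^j$ are at least $4R$ apart and satisfy $N_j(\cdot,R)\ge\Lambda$. Let $Q_j=\{u\in\cN:2^j\pi_u(R)\ge\Lambda/2\}$. These sets increase with $j$.

The $2^j+1$ points of the experiment are independent of $X_1,\ldots,X_{2^j}$. So the expected number of counted points outside $Q_j$ is at most
\[
2^{j+1}\int_{\cN\setminus Q_j}P\{N_j(u,R)\ge\Lambda\}\dd P_X(u).
\]
By \eqref{eq:early}, these points contribute at most $8/\Lambda$ to the sum.

Choose $Z_0\subset Z_1\subset\cdots$, where $Z_j$ is a maximal subset of $Q_j$ whose points are at least $2R$ apart. The open balls of radius $R$ about the points of $\bigcup_jZ_j$ are disjoint. Thus each $Z_j$ is finite, and $\sum_z\pi_z(R)\le1$, the sum being over this union. Each counted point in $Q_j$ is at distance less than $2R$ from a point of $Z_j$, and no two share such a point. Their contribution is therefore at most
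\[
\sum_j2^{-j}|Z_j|=\sum_z\sum_{j:\,z\in Z_j}2^{-j}\le\sum_z\frac{4\pi_z(R)}\Lambda\le\frac4\Lambda.\qedhere
\]
\end{proof}

\section{Theoretical complement on the hypotheses of \cite{FN}}\label{app:C}

The two observations below concern the 2019 preprint version of \cite{FN}. They are not used in our proofs.

\bigskip

{\sc Gaussian processes do not satisfy (H3).} That hypothesis implies, for the first basis function $\phi_1$, that
\[
\E\big(\langle\phi_1,X-x\rangle^2\,\big|\,\|X-x\|^2=u\big)\sim\Gamma_{11}u\quad(u\to0),\qquad\Gamma_{11}>0 .
\]
Use the notation of Case~1, and condition on $\|X-x\|<h$ with $h$ small. Given $V$, the density of $U$ is at most $C_x$ times the uniform density on a centered ball of $\R^d$ of radius at most $h$. So $\langle\phi_1,U\rangle^2$ has conditional mean at most $C_xh^2/d$. Also $|\langle\phi_1,V\rangle|\le\epsilon_dh$, where $\epsilon_d\to0$ is the norm of the projection of $\phi_1$ on the eigenvectors of index above $d$. As $d$ is arbitrary, $\langle\phi_1,X-x\rangle^2$ has conditional mean $o(h^2)$. By \eqref{eq:gauss}, $\|X-x\|^2$ has conditional mean at least $\{1/4-o(1)\}h^2$. This contradicts $\Gamma_{11}>0$, so the Gaussian example in Appendix~D of \cite{FN} does not satisfy (H3).

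\bigskip

{\sc The variance bound in \eqref{eq:FN} needs a further condition.} Take $x=0$, $m=0$, unit noise variance and the uniform kernel. Let
\[
X=R\Big(2^{-1/2}\phi_1+\sum_{j\ge2}2^{-j/2}\xi_j\phi_j\Big),\qquad P(R<u)=e^{1-1/u}\quad(0<u\le1),
\]
where the $\xi_j$ are fair signs, independent of each other and of $R$. The conditional moment functions in (H3) are linear, and the matrix there is $\mathrm{diag}(2^{-j})_{j\le J}$. With $h=2/\log n$ and $J=\lfloor\log\log n\rfloor$, we have $n\pi_x(h)=e\sqrt n$, and (H1)--(H6) all hold.

The local linear weights $w_i$ vanish unless $R_i\le h$, and satisfy $\sum_iw_i=1$ and $\sum_iw_iR_i=0$. By the Cauchy--Schwarz inequality, $\sum_iw_i^2\ge h^2/\sum_i(h-R_i)_+^2$. Given $R<h$, the variable $1/R-1/h$ is standard exponential, and $h-R\le h^2(1/R-1/h)$. So the denominator is $O_P\{h^4n\pi_x(h)\}$. Consequently $n\pi_x(h)$ times the conditional variance tends to infinity in probability.

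\end{document}
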